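# Minimal Torque for Constrained Tracking of Uncertain Euler-Lagrange Systems: A Sharp Feasibility Analysis for Small Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order, the smallest torque bound under which an uncertain, disturbed Euler-Lagrange (E-L) system can follow a smooth reference within tight position and velocity tolerances $\mathcal E_Q,\mathcal E_V$. The horizon is finite, the initial error is zero, and the worst-case reference load has a single nondegenerate interior peak. The smallest bound lies below the sum of the peak load and the disturbance bound by an amount of order $\min\{\mathcal E_Q^{1/2},\mathcal E_V^{2/3}\}$. The leading term of this saving is the value of a convex program for one scalar function. No causal controller improves on it, and a saturated controller with a two-state reference governor attains it. For linearly parameterized plants with polytopic uncertainty, it has a closed form and is the same as for the known worst plant. For general compact parameter sets, uncertainty costs at most a factor 3 in position tolerance and a factor 2 in velocity tolerance. Both factors are sharp.

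## I. Introduction

Actuators of mechanical systems are commonly sized by adding a disturbance bound to the largest torque that the reference motion can demand. A tracking task, however, tolerates some error in position and velocity. It is natural to ask how much torque these tolerances save, and how much of the saving survives when the plant is uncertain.

Ghosh and Bhasin [1] relate the three specifications for uncertain E-L systems. They convert state constraints into tolerances $\mathcal E_Q,\mathcal E_V$ on the tracking error and propose a sufficient feasibility condition for a barrier-based adaptive controller. For fixed gains, their torque threshold is affine in the tolerances and increases with $\mathcal E_V$. It therefore cannot be the boundary of the true feasibility region. Feasibility conditions are also available for saturated funnel control [2] and for prescribed performance control of unknown E-L systems [3]. These too are only sufficient, and they ask the actuator to dominate a bound on the load and the disturbance at every instant.

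Other designs accept a temporary torque deficit. Input-constrained funnel controllers widen the error bounds during saturation [4], [5], so the tolerances are no longer hard. Reference governors [6], adaptive reference modification [7] and reference reshaping [8] alter the command, but do not identify the least torque compatible with a given error. Necessary and sufficient conditions were recently obtained in [9], for a particular governor and known linear plants. Ho [10] solves a scalar adversarial adaptive problem exactly, without an input bound.

The main contribution of this paper is the leading term of the true feasibility boundary, over all causal controllers, as at least one tolerance tends to zero. The setting is a finite horizon with zero initial error and a single nondegenerate load peak. We reduce the nonlinear problem to a scalar one whose data, besides the tolerances, are one effective inertia and two curvatures (Theorem 1). We then extract closed forms and the sharp cost of uncertainty (Theorem 2). We know of no earlier matching bounds of this kind, even for a known E-L plant.

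Several ingredients are borrowed. The inner loop is unit-vector control with a boundary layer [11], and letting the reference yield under saturation follows [6], [7]. Hiding a parameter inside the disturbance is a standard argument in minimax adaptive control [12]. Keeping an escape maneuver available along a nominal plan is the idea of contingency control [13].

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sat}$ clips a scalar to $[-1,1]$. Dots denote derivatives in time $t$, and primes denote derivatives in a scaled time $x$. The class $C^{1,1}$ consists of functions with a globally Lipschitz derivative.

## II. Problem Formulation

Consider the E-L system
$$M_\theta(q)\ddot q+N_\theta(q,\dot q)=\tau+d,\qquad t\in[0,T],\tag{1}$$
where $q\in\mathbb R^n$ and $N_\theta$ collects the Coriolis, gravity and friction terms. The unknown constant $\theta$ lies in a known compact set $\Theta$. The disturbance is measurable, with $\|d(t)\|\le\bar d$ for a known $\bar d>0$.

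**Property 1.** $M_\theta(q)$ is symmetric and $m_1I\le M_\theta(q)\le m_2I$ for constants $m_1,m_2>0$.

**Property 2.** $M_\theta$, $N_\theta$ and their derivatives in $(q,\dot q)$ up to order two are continuous in $(\theta,q,\dot q)$.

The reference is $q_d\in C^4[0,T]$. The error $e=q-q_d$ starts from $e(0)=\dot e(0)=0$.

**State Constraint:** $\|e(t)\|\le\mathcal E_Q$ and $\|\dot e(t)\|\le\mathcal E_V$ on $[0,T]$, where $\mathcal E_Q,\mathcal E_V\in(0,1]$.

**Input Constraint:** $\|\tau(t)\|\le\bar\tau$ on $[0,T]$.

A *policy* is any rule that produces a measurable input $\tau(t)$ from $t$ and the history of $(q,\dot q)$ on $[0,t]$. It may use the model family, $\bar d$ and the entire reference. It is *feasible* if two conditions hold for every $\theta$ and $d$: each closed-loop solution on an interval $[0,t_1]$, $t_1\ge0$, extends to $[0,T]$, and each solution on $[0,T]$ satisfies both constraints. The objective is to find
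$$\bar\tau^*(\mathcal E_Q,\mathcal E_V)=\inf\{\bar\tau:\text{a feasible policy exists}\}.$$

Define the reference load, its envelope and its peak by
$$f_\theta=M_\theta(q_d)\ddot q_d+N_\theta(q_d,\dot q_d),\quad \ell_\theta=\|f_\theta\|,\quad L(t)=\max_{\theta\in\Theta}\ell_\theta(t),\quad P=\max_tL(t).$$

**Assumption 1.** The equality $\ell_\theta(t)=P$ holds at exactly one pair $(t_*,\theta_*)$. Moreover $0<t_*<T$, and for some $c_0>0$,
$$L(t)=P-\tfrac{c_0}{2}(t-t_*)^2+o((t-t_*)^2).$$

Put
$$c=-\ddot\ell_{\theta_*}(t_*),\quad u=f_{\theta_*}(t_*)/P,\quad M_*=M_{\theta_*}(q_d(t_*)),\quad \mu=\|M_*u\|.$$

**Remark 1.** Since $\ell_{\theta_*}\le L$, we have $c\ge c_0$. The gap $c-c_0$ measures uncertainty about the *timing* of the peak. If nearly worst plants peak at different times, their envelope is flatter than each individual load.

## III. Proposed Methodology

### A. Reduction to a Scalar Problem

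For $\lambda>0$, write $t=t_*+\lambda x$ and define
$$J_{\lambda,\theta}(x)=\frac{P-\ell_\theta(t)}{\lambda^2},\qquad H_\sigma(x)=\frac{c_0}2x^2+\frac{c-c_0}2(x-\sigma)^2,\quad\sigma\in\mathbb R.$$
The following lemma shows that the parabolas $H_\sigma$ describe all plants that matter, whatever the shape of $\Theta$.

**Lemma 1.**

(a) For each $\sigma$ there are $\theta_\lambda\to\theta_*$ such that $J_{\lambda,\theta_\lambda}\to H_\sigma$ locally uniformly as $\lambda\to0$.

(b) Let $K,\gamma>0$. For all small $\lambda$, every $\theta\in\Theta$ admits a $\sigma$ with $J_{\lambda,\theta}\ge\min\{H_\sigma,K\}-\gamma$ on the whole horizon.

*Proof.* By Assumption 1, $J_{\lambda,\theta}(x)\ge c_1x^2$ for some $c_1>0$, and $\min_\theta J_{\lambda,\theta}\to c_0x^2/2$ locally uniformly.

Consider a sequence $J_i=J_{\lambda_i,\theta_i}$, $\lambda_i\to0$, with $J_i(x_i)$ bounded at some points $x_i$. Then $x_i$ is bounded and $\theta_i\to\theta_*$, so $J_i''\to c$ locally uniformly. Since $J_i(x_i\pm1)\ge0$, the slopes $J_i'(x_i)$ are bounded. A subsequence therefore converges locally uniformly to a parabola $H$ with $H''=c$ and $H\ge c_0x^2/2$. Every such parabola is some $H_\sigma$ plus a nonnegative constant.

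For (a), let $\theta_\lambda$ maximize $\ell_\theta(t_*+\lambda\sigma)$. Every subsequential limit touches $c_0x^2/2$ at $\sigma$, and hence equals $H_\sigma$.

If (b) failed along a sequence, each $J_i$ would be below $K$ somewhere. A subsequence would then converge locally uniformly to some $H\ge H_\sigma$. Since $J_i\ge K$ outside a fixed interval, (b) would hold along this subsequence for large $i$, a contradiction. ∎

Fix a *level* $s\ge0$, which represents the scaled torque deficit, and put $g_\sigma=H_\sigma-s$. For a continuous function $g$, a speed limit $b$ and $x\ge\xi$, define
$$W_g(x;\xi,v)=\min\Big\{v+\int_\xi^xg,\ \ b+\min_{\xi\le z\le x}\int_z^xg\Big\}.\tag{2}$$
This is the one-sided Skorokhod reflection formula. For $v\le b$, it gives the largest velocity with $W(\xi)=v$, $W'\le g$ and $W\le b$. We call it an *escape*. As a minimum of affine expressions, it is jointly concave in $(g,v)$.

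Each $g_\sigma$ has second derivative $c$ and minimum at least $-s$. Its integral over any interval is therefore at least $-D$, where
$$D=\tfrac43s\sqrt{2s/c}.$$
Equality holds for $\sigma=0$ on $|x|\le\sqrt{2s/c}$. Consequently, an escape for $g_\sigma$ satisfies
$$W\ge v-D,\qquad\text{and}\qquad W\ge b-D\ \text{ once it has touched } b.\tag{3}$$

**Definition 1.** A function $p\in C^{1,1}(\mathbb R)$ is a *standby curve* for the family $\{g_\sigma\}$ in the box $(a,b)$ if $|p|\le a$, $|p'|\le b$, and for all $\sigma$ and all $\xi\le x$,
$$W_{g_\sigma}(x;\xi,p'(\xi))\ge-b,\qquad p(\xi)+\int_\xi^xW_{g_\sigma}(z;\xi,p'(\xi))\,dz\ge-a.\tag{4}$$
For $a,b\in(0,\infty)$, let $\Phi(a,b)$ be the supremum of the levels $s$ that admit a standby curve.

Thus every plant can escape safely from every point of a standby curve. The constraints are convex in $(p,s)$ and depend on the plant only through $c$ and $c_0$.

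The function $\Phi$ is nondecreasing in both arguments. Replacing $p$ by $\lambda^4p(\cdot/\lambda)$ gives
$$\Phi(\lambda^4a,\lambda^3b)=\lambda^2\Phi(a,b).\tag{5}$$
It is positive and finite by Theorem 2 below, whose proof uses only this subsection. Monotonicity and (5) then imply continuity. When one argument is infinite, $\Phi$ denotes the monotone limit.

**Lemma 2.** Suppose that a standby curve exists at level $s$ in a finite box $(a,b)$, and let $\eta>0$. For some $C\ge s$, the truncated family $G_\sigma=\min\{g_\sigma,C\}$ has a compactly supported standby curve in the box $(a+\eta,b)$.

*Proof.* Where $g_\sigma\le C$, we have $|g_\sigma'|\le\sqrt{2c(C+s)}$. Hence, for large $C$, the inequality $g_\sigma(z)\ge C$ implies $g_\sigma\ge C/2$ on $[z,z+4b/C]$. On that interval, an escape for $g_\sigma$ or $G_\sigma$ with value at least $-b$ at $z$ rises monotonically to $b$.

The set $\{x\ge\xi:g_\sigma(x)\ge C\}$ has at most two components. The two escapes from $(\xi,p'(\xi))$ thus agree except on at most two such intervals, which start at the left ends of the components. Truncation therefore preserves the first inequality in (4), and lowers the left side of the second by at most $16b^2/C$. Choose $C$ with $16b^2/C\le\eta/2$.

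Since $c_0>0$, there is an $R$ such that
$$G_\sigma(x)=C\quad\text{for all }\sigma\text{ and all }|x|\ge R.\tag{6}$$
Keep $p$ on $[-R_1,R]$, where $R_1>R$, and continue it to a compactly supported $C^{1,1}$ function with $|p|\le a+\eta/2$ and $|p'|\le b$.

An escape from $\xi>R$ loses at most $b^2/(2C)$ in position. The same holds up to time $-R$ for an escape from $\xi<-R_1$. For large $R_1$, the latter reaches time $-R$ with velocity $b$ and position above $a$. From then on it dominates the escape from $\xi=-R$. ∎

### B. Constraint Satisfaction Using a Saturated Controller and a Governor

Let $A,B\in(0,\infty)$ and $0<s_1<\Phi(A,B)$. By continuity and Lemma 2, there are $a<A$, $b<B$, $C\ge s>s_1$ and a compactly supported standby curve $p$ for $\{G_\sigma\}$ at level $s$ in the box $(a,b)$.

Put $\nu=M_*u/\mu^2$, so that $u^TM_*\nu=1$ and $\|\nu\|=1/\mu$. Define a modified reference and a filtered error by
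$$q_r=q_d+\lambda^4\nu y,\qquad r=(\dot q-\dot q_r)+(q-q_r).$$
The control input is
$$\tau=-(P+\bar d-\lambda^2s_1)\frac{r}{\max\{\|r\|,\lambda^7\}}.\tag{7}$$
The governor starts from $y=v=0$ at $t=0$ and evolves in scaled time as
$$\begin{aligned}&y'=v,\qquad v'=\min\{\Omega(w-v),\chi\},\\&w=\min\{b,\ p'+\omega(p-y)\},\qquad\chi=C\operatorname{sat}(3-2\|r\|/\lambda^6).\end{aligned}\tag{8}$$
For a small $\varepsilon\in(0,b/6)$, the gains are
$$\omega=4b/\varepsilon,\qquad\Lambda=\|p''\|_\infty+3b\omega,\qquad\Omega=\max\{\Lambda,C\}/\varepsilon.$$
The governor follows the standby curve while $r$ is small. It yields when growth of $r$ signals a lack of torque.

**Lemma 3.** If first $\varepsilon$ and then $\lambda$ are chosen small enough, (7)–(8) is feasible for
$$\bar\tau=P+\bar d-\lambda^2s_1,\qquad\mu\mathcal E_Q=\lambda^4A,\qquad\mu\mathcal E_V=\lambda^3B.$$

*Proof.* The input constraint is immediate. The closed loop is locally Lipschitz in its state, so its solution is unique. Take $\lambda$ so small that $p=p'=0$ at $t=0$. We work on the maximal initial interval on which
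$$|y|\le a+1,\qquad|v|\le2b,\qquad\|r\|\le\lambda^5,\tag{9}$$
and improve all three bounds. Every estimate is uniform in $\theta$ and $d$.

*Step 1: Upper bounds.* By (9), $|w'|\le\Lambda$ almost everywhere. Hence $(v-w)'\le-\Omega(v-w)+\Lambda$, and $v-w\le\Lambda/\Omega\le\varepsilon$. It follows that $(y-p)'\le-\omega(y-p)+\varepsilon$. Therefore
$$v\le b+\varepsilon,\qquad\omega(y-p)\le\varepsilon,\qquad|v'|\le\max\{\Lambda,C\}.\tag{10}$$

*Step 2: The filtered error.* Apply Lemma 1(b) with $K=C+s$ and $\gamma=(s-s_1)/2$. It gives a function $G=G_\sigma$ with
$$J_{\lambda,\theta}-s_1\ge G+\gamma.\tag{11}$$
By (9), $q-q_r$ and its time derivative are $O(\lambda^5)$, so $e=O(\lambda^4)$ and $\dot e=O(\lambda^3)$. With $M=M_\theta(q)$, (1) becomes
$$M\dot r=\tau+d-f_\theta-\lambda^2v'M\nu+O(\lambda^3).$$
Let $U=(r^TMr)^{1/2}$ and $\hat r=-r/\|r\|$. Since $\dot M$ is bounded, for $\|r\|\ge\lambda^7$ we obtain
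$$(\hat r^TM\hat r)^{1/2}\dot U\le\hat r^Tf_\theta-P+\lambda^2(s_1+v'\hat r^TM\nu)+O(\lambda^3).\tag{12}$$
With $\beta=(u^TM_*u)^{-1/2}$, we claim that
$$\dot U\le\lambda^2\beta(v'-G)\qquad\text{whenever }\|r\|\ge\lambda^7.\tag{13}$$

*Case 1: $(t,\theta,\hat r)$ is near $(t_*,\theta_*,u)$.* By (11), the right side of (12) is at most
$$\lambda^2\big(v'\hat r^TM\nu-G-\gamma+O(\lambda)\big).$$
Here $\hat r^TM\nu$ is close to $1$ and $(\hat r^TM\hat r)^{-1/2}$ is close to $\beta$. Since $v'$ and $G$ are bounded independently of $\lambda$, the margin $\gamma$ gives (13) on a small fixed neighborhood.

*Case 2: $(t,\theta,\hat r)$ is outside that neighborhood.* By compactness and Assumption 1, $\hat r^Tf_\theta-P$ is at most a negative constant. Thus (13) holds for small $\lambda$.

If $U\ge2\sqrt{m_2}\lambda^6$, then $\|r\|\ge2\lambda^6$ and $v'\le-C\le G$, so $\dot U\le0$. Hence $U\le2\sqrt{m_2}\lambda^6$ and $r=O(\lambda^6)$.

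*Step 3: The governor uses the available acceleration.* Suppose that $v\le w-\varepsilon$ on $(z,x)$. Then $v'=\chi$ there. Put $\tilde U=\max\{U,\sqrt{m_2}\lambda^7\}$.

Where $U>\sqrt{m_2}\lambda^7$, (13) applies. Elsewhere $\|r\|\le\lambda^6$, so $v'=C\ge G$, while $\dot{\tilde U}=0$ almost everywhere. Thus $\dot{\tilde U}\le\lambda^2\beta(v'-G)$ almost everywhere on the interval. Integrating with $dt=\lambda\,dx$ gives
$$v(x)-v(z)\ge\int_z^xG-O(\lambda^3)\ge\int_z^xG-\varepsilon.\tag{14}$$

*Step 4: Lower bounds.* Fix $x$. Let $\xi\le x$ be the last time at which $v\ge p'+\omega(p-y)-\varepsilon$; this inequality holds initially. By (10) and the choice of $\omega$,
$$v(\xi)\ge p'(\xi)-2\varepsilon,\qquad y(\xi)\ge p(\xi)-\varepsilon.$$
For $x_1\in[\xi,x]$, let $z$ be the last time in $[\xi,x_1]$ at which $v\ge w-\varepsilon$. Either $z=\xi$ or $v(z)\ge b-\varepsilon$. In both cases, (2) and (14) yield
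$$v(x_1)\ge W_G(x_1;\xi,p'(\xi))-3\varepsilon.$$
The standby property now gives
$$v(x)\ge-b-3\varepsilon,\qquad y(x)\ge-a-\varepsilon-3\varepsilon(x-\xi).$$
By (6), $W_G=b$ outside a set of measure at most $l_0=2R+4b/C$. Hence
$$2a+2\ge y(x)-y(\xi)\ge\tfrac b2(x-\xi)-2bl_0,$$
so $x-\xi\le l_1$ for a constant $l_1$ independent of $\varepsilon$ and $\lambda$.

Choose $\varepsilon$ with $a+\varepsilon(1+3l_1)<\min\{A,a+1\}$ and $b+3\varepsilon<B$. Then (9) holds strictly, and the solution extends to $[0,T]$. The state constraint follows from $e=\lambda^4\nu y+O(\lambda^6)$ and $\dot e=\lambda^3\nu v+O(\lambda^6)$. ∎

### C. The Sharp Feasibility Condition

**Theorem 1.** Consider (1) with Properties 1–2, Assumption 1, $\bar d>0$ and zero initial error. Write $\Phi_{\mathcal E}=\Phi(\mu\mathcal E_Q,\mu\mathcal E_V)$. For every $\kappa\in(0,1)$, the following hold whenever $\mathcal E_Q,\mathcal E_V\in(0,1]$ and $\min\{\mathcal E_Q,\mathcal E_V\}$ is sufficiently small.

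(i) If $\bar\tau\ge P+\bar d-(1-\kappa)\Phi_{\mathcal E}$, a controller of the form (7)–(8) is feasible.

(ii) If $\bar\tau\le P+\bar d-(1+\kappa)\Phi_{\mathcal E}$, no policy is feasible.

In particular,
$$\bar\tau^*=P+\bar d-(1+o(1))\,\Phi(\mu\mathcal E_Q,\mu\mathcal E_V).\tag{15}$$

*Proof.* Suppose that one of the assertions fails along a sequence of tolerances. Put
$$\lambda=\min\{(\mu\mathcal E_Q)^{1/4},(\mu\mathcal E_V)^{1/3}\}\to0.$$
Along a subsequence, $(\mu\mathcal E_Q/\lambda^4,\mu\mathcal E_V/\lambda^3)\to(a,b)\in[1,\infty]^2$, with $\min\{a,b\}=1$. By (5) and Theorem 2(i), $\Phi_{\mathcal E}/\lambda^2\to\Phi(a,b)\in(0,\infty)$.

For (i), choose $s_1$ strictly between $(1-\kappa)\Phi(a,b)$ and $\Phi(a,b)$. Then choose finite $A<a$ and $B<b$ with $s_1<\Phi(A,B)$. Lemma 3 contradicts the assumed failure.

If (ii) fails, there is an $s>\Phi(a,b)$ such that feasible policies exist along the sequence for $\bar\tau=P+\bar d-\lambda^2s$. We show that this forces $s\le\Phi(a,b)$.

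On all closed-loop solutions of these policies, $\ddot e$ is uniformly bounded. If $b<\infty$, then $\dot e=O(\lambda^3)$, and hence $e=O(\lambda^3)$. If $a<\infty$, then $e=O(\lambda^4)$, and Taylor's formula with step $\lambda^2$ gives $\dot e=O(\lambda^2)$.

Fix $\sigma$ and take $\theta=\theta_\lambda$ from Lemma 1(a). The estimates below are uniform on bounded intervals of scaled time. Define
$$u_\theta=f_\theta/\ell_\theta,\qquad k=M_\theta(q_d)u_\theta,\qquad Z=\lambda^{-4}k^Te,\qquad V=\lambda^{-3}k^T\dot e.$$
Since $k\to M_*u$, we have $|Z|\le a+o(1)$ and $|V|\le b+o(1)$. If $a<\infty$, we also have $Z'=V+O(\lambda)$.

While $d=-\bar du_\theta$, every admissible input satisfies $u_\theta^T(\tau+d)\le P-\lambda^2s$. Multiplying (1) by $u_\theta^T$ and expanding about the reference gives
$$\frac d{dt}(k^T\dot e)\le\lambda^2(J_{\lambda,\theta}-s)+j^T\dot e+O(\|e\|+\|\dot e\|^2).$$
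Here $j=\dot k-(\partial_{\dot q}N_\theta(q_d,\dot q_d))^Tu_\theta$ and its time derivative are bounded. Over a time interval of length $O(\lambda)$, the last two terms integrate to $O(\lambda^4)$. This is direct if $b<\infty$, and follows by integrating $j^T\dot e$ by parts if $a<\infty$. Thus, while this disturbance acts,
$$V(x)-V(z)\le\int_z^xg_\sigma+o(1),\qquad z\le x.\tag{16}$$

*Case 1: $a=\infty$.* Apply (16) with $\sigma=0$ on $|x|\le\sqrt{2s/c}$. This gives $D\le2b$, that is, $s\le(9cb^2/8)^{1/3}$. By Theorem 2(iv), this number is $\Phi(\infty,b)$.

*Case 2: $a<\infty$.* Let $q^0$ be a closed-loop solution for the plant $\theta_*$ with $d=0$. Let $e^0$ be its error, and let $Z^0,V^0$ be formed from $e^0$ with the vector $k$ above.

Fix a scaled time $\xi$. Up to that time, apply to the plant $\theta$ the disturbance
$$d=(M_\theta-M_{\theta_*})(q^0)\,\ddot q^0+(N_\theta-N_{\theta_*})(q^0,\dot q^0).$$
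It is admissible for small $\lambda$, because $\theta\to\theta_*$ and $\bar d>0$. By causality, $q^0$ is also a closed-loop solution for this plant up to time $\xi$.

After $\xi$, apply $d=-\bar du_\theta$. The solution extends and respects the constraints. By (16) and $V\le b+o(1)$, it satisfies
$$V(x)\le W_{g_\sigma}(x;\xi,V^0(\xi))+o(1),$$
where the second entry of (2) is absent if $b=\infty$. Therefore, locally uniformly in $\xi\le x$,
$$\begin{aligned}W_{g_\sigma}(x;\xi,V^0(\xi))&\ge-b-o(1),\\ Z^0(\xi)+\int_\xi^xW_{g_\sigma}(z;\xi,V^0(\xi))\,dz&\ge-a-o(1).\end{aligned}\tag{17}$$

The functions $p_\lambda=\lambda^{-4}(M_*u)^Te^0$, extended by zero outside the horizon, are uniformly bounded and do not depend on $\sigma$. Pass to a subsequence with weak-* limit $p_\infty\in L^\infty(\mathbb R)$. Let $\varphi$ be a smooth, even, compactly supported probability density with variance $\delta^2$, and put $p=\varphi*p_\infty$. All derivatives of $p$ are bounded.

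For every $\sigma$, we have $Z^0-p_\lambda\to0$ locally uniformly. Hence $\varphi*Z^0\to p$ and $\varphi*V^0\to p'$ pointwise. In particular, $|p|\le a$ and $|p'|\le b$.

Replace $(\xi,x)$ in (17) by $(\xi+\zeta,x+\zeta)$ and average against $\varphi(\zeta)$. Recall that $W_g$ is concave in $(g,v)$, and note that $\varphi*g_\sigma=g_\sigma+c\delta^2/2$. Jensen's inequality and the limit $\lambda\to0$ show that $p$ satisfies (4) at level $s-c\delta^2/2$ for every $\sigma$.

If $b=\infty$, then $p$ is also a standby curve for any finite speed limit $b_1>\|p'\|_\infty+D$. Indeed, each escape is unchanged until it touches $b_1$. By (3), it stays above $-b_1$ throughout and is nonnegative after touching $b_1$.

In either case $s-c\delta^2/2\le\Phi(a,b)$. Letting $\delta\to0$ gives the contradiction. ∎

**Remark 2.** Part (ii) covers adaptive and probing controllers, whereas (7)–(8) estimates no parameter. For any fixed $\bar d>0$, however small, parameter estimation therefore cannot improve the leading term of the saving.

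## IV. Feasibility Analysis

The trade-off between the three constraints can now be read from $\Phi$. Define
$$\Psi(a,b)=\min\Big\{\Big(\frac{4ca}3\Big)^{1/2},\ \Big(\frac{9cb^2}8\Big)^{1/3}\Big\}.$$

**Theorem 2.** Let $0<c_0\le c$ and $a,b\in(0,\infty)$.

(i) $\Psi(a/3,b/2)\le\Phi(a,b)\le\Psi(a,b)$.

(ii) If $c_0=c$, then $\Phi=\Psi$. If $c_0\to0$ with $c$ fixed, then $\Phi(a,b)\to\Psi(a/3,b/2)$.

(iii) $\Phi(a,b)^2\le\frac4{27}(7c+2c_0)\,a$.

(iv) $\Phi(a,b)=(9cb^2/8)^{1/3}$ once $a$ exceeds a threshold depending on $b$, $c$ and $c_0$.

*Proof.* Let $p$ be a standby curve at level $s$. For $h>0$,
$$\int_\xi^{\xi+h}(\xi+h-x)g_\sigma(x)\,dx=\frac{h^2}2\Big[g_\sigma\big(\xi+\tfrac h3\big)+\frac{ch^2}{36}\Big],\tag{18}$$
and similarly $\int_\xi^{\xi+h}g_\sigma=h[g_\sigma(\xi+h/2)+ch^2/24]$. Bound $W$ in (4) by the first entry of (2). Choosing $\sigma=\xi+h/3$ and $\sigma=\xi+h/2$, respectively, gives
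$$p(\xi)+a+hp'(\xi)\ge\frac{h^2}2\Big[s-\frac{c_0}2\big(\xi+\tfrac h3\big)^2-\frac{ch^2}{36}\Big],\tag{19}$$
$$p'(\xi)+b\ge h\Big[s-\frac{c_0}2\big(\xi+\tfrac h2\big)^2-\frac{ch^2}{24}\Big].\tag{20}$$

*Proof of (iii).* Fix $z>0$, put $h=z-\xi$ in (19), and divide by $h^2$. The left side becomes the derivative of $(p(\xi)+a)/(z-\xi)$. Integration over $\xi\in[-z,0]$ yields
$$4a\ge sz^2-\frac{7c+2c_0}{108}z^4.$$
The choice $z^2=54s/(7c+2c_0)$ proves (iii).

*Proof of (i).* Part (iii) gives $s^2\le4ca/3$. The first inequality in (4), with $\sigma=0$, gives $D\le2b$. Together these prove the upper bound.

For the lower bound, take $s=\Psi(a/3,b/2)$ and $p\equiv a$. Then $D\le b$. By (3), each escape stays at or above $-b$ and is nonnegative after touching $b$. Before it touches $b$, (18) bounds its displacement below by
$$\min_{h>0}\frac{h^2}2\Big(\frac{ch^2}{36}-s\Big)=-\frac{9s^2}{2c}\ge-2a.$$
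Thus $p$ is a standby curve.

*Proof of (ii).* Let $c_0=c$ and $s=\Psi(a,b)$. Take
$$p(x)=a-\frac{sx^2}2+\frac{cx^4}{24}\qquad\text{for }x^2\le6s/c,$$
and extend it by constants. Its minimum is $a-3s^2/(2c)\ge-a$, and $|p'|\le D/2\le b$. Since $p''\le g_\sigma$ almost everywhere, every escape dominates $p'$. Hence (4) holds.

Now let $c_0\to0$. By the mean value theorem, each standby curve has a point with $|\xi|\le c_0^{-1/4}$ and $p'(\xi)\le ac_0^{1/4}$. At that point, (19) and (20) give, for every fixed $h$,
$$s\le\frac{4a}{h^2}+\frac{ch^2}{36}+o(1),\qquad s\le\frac bh+\frac{ch^2}{24}+o(1).$$
Minimizing each bound over $h$ gives $\limsup\Phi(a,b)\le\Psi(a/3,b/2)$. Part (i) supplies the reverse inequality.

*Proof of (iv).* Choose $s$ with $D=2b$, and choose $R$ with $g_\sigma\ge b$ for all $\sigma$ and $|x|\ge R$. Let $p'$ be smooth and compactly supported, with $0\le p'\le b$ and $p'=b$ on $[-R-1,R]$.

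An escape from $\xi>R$ is nonnegative. An escape from $\xi\le R$ equals $b$ at time $\max\{\xi,-R\}$. By (3) it never falls below $-b$, and it can be negative only on $[-R,R+1]$. Thus $p$ is a standby curve whenever $a\ge\|p\|_\infty+b(2R+1)$. The upper bound in (i) completes the proof. ∎

Under the hypotheses of Theorem 1, three situations are of particular interest.

**Case 1: Known plant or polytopic uncertainty.** If $\Theta=\{\theta_*\}$, then $c_0=c$. The same holds if the dynamics are linear in $\theta$ and $\Theta$ is a polytope. Indeed, $L$ is then a maximum over finitely many vertices, so Assumption 1 gives $L=\ell_{\theta_*}$ near $t_*$. In both situations,
$$\bar\tau^*=P+\bar d-(1+o(1))\min\Big\{\Big(\frac{4c\mu\mathcal E_Q}3\Big)^{1/2},\Big(\frac{9c\mu^2\mathcal E_V^2}8\Big)^{1/3}\Big\}.\tag{21}$$
Polytopic uncertainty is therefore free at leading order. Moreover, neither tolerance can substitute for the other. The saving is set by whichever term in (21) is smaller, and the crossover occurs when $\mathcal E_V$ is of order $\mathcal E_Q^{3/4}$.

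**Case 2: General compact uncertainty.** A round parameter set, such as a norm ball, can give $c_0<c$. By (iii), the saving is then strictly smaller than in (21) whenever the position term is the active one. By (iv), there is no such loss when the velocity constraint is sufficiently dominant.

By (i), the uncertain plant with tolerances $(3\mathcal E_Q,2\mathcal E_V)$ always saves, to leading order, at least as much as the known worst plant with $(\mathcal E_Q,\mathcal E_V)$. By (ii) and the example in Section V, neither factor can be reduced uniformly over all plants.

**Case 3: Policies that track tightly when they can.** Suppose that $a<\infty$ in the proof of Theorem 1, and that the policies give $e^0=o(\lambda^4)$ on the undisturbed plant $\theta_*$. The limiting curve is then $p=0$. Evaluating (19) at $\xi=-h/3$ and (20) at $\xi=-h/2$, and optimizing over $h$, gives
$$s\le\Psi(a/6,b/2).$$
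Such policies lose at least a factor 6 in position tolerance and 2 in velocity tolerance relative to (21). To attain (21), a controller must leave the reference deliberately, even on runs where it has torque to spare.

## V. Illustrative Example

Consider an unbalanced rotor with an uncertain center of mass,
$$\ddot q+\theta_1\sin q+\theta_2\cos q=\tau+d,\qquad q_d(t)=t,\quad t\in[0,\pi].$$
Let $\Theta$ be the disc of radius $\rho$ about $(1,0)$. Then $L(t)=\sin t+\rho$, and Assumption 1 holds with
$$t_*=\pi/2,\qquad\theta_*=(1+\rho,0),\qquad P=c=1+\rho,\qquad c_0=\mu=1.$$
Every ratio $c_0/c\in(0,1]$ is thus realized. Multiplying $a,b,c,c_0$ by a common factor multiplies $\Phi$ by that factor, so $\rho\to\infty$ realizes the limit in Theorem 2(ii).

Take $\mathcal E_V=1$ and $\mathcal E_Q\to0$. If the disc is replaced by the inscribed square with vertices $(1\pm\rho,0)$ and $(1,\pm\rho)$, then (21) gives
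$$\bar\tau^*=1+\rho+\bar d-(1+o(1))\sqrt{4(1+\rho)\mathcal E_Q/3}.$$
The disc has the same worst plant and the same peak load. Its leading saving is nevertheless strictly smaller for every $\rho>0$, and the ratio of the two leading savings tends to $1/\sqrt3$ as $\rho\to\infty$.

For both sets, sufficiently small tolerances remain feasible with some $\bar\tau<P+\bar d$. No condition that requires the actuator to dominate the load and the disturbance can certify such a bound.

## VI. Conclusion

For finite-horizon tracking from zero initial error with a single nondegenerate load peak, we have found the leading term of the torque that small tolerances save in an uncertain E-L system. A two-state governor attains it, and no causal policy exceeds it. At this order, uncertainty beyond the worst plant matters only through the timing of the peak, and it costs at most the sharp factors 3 and 2 in the two tolerances.

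The result is asymptotic and gives no explicit remainder. The attaining controller uses exact state measurements and high gains. Measurement noise, joint-wise torque limits and degenerate peaks are not treated.
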